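# Partial Exponential Stability of Slow-Fast Systems: Necessary and Sufficient Conditions for Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies partial exponential stability of slow-fast systems whose slow variables are at rest on the partial equilibrium set. Qin, Kawano, Anderson and Cao gave a sufficient averaging criterion for a scalar fast phase whose speed is bounded away from zero. We remove these two restrictions in two theorems. First, when the variables not required to be stable lie on compact manifolds of any dimension, we characterize the fast subsystems for which stability of the averages over ergodic measures always implies stability of the original system. Second, for a scalar periodic fast variable with no sign condition, and under uniform regularity assumptions, we give a necessary and sufficient condition for stability at a rate independent of the small parameter $\varepsilon$. In that case we also find the best limiting rate and a region of attraction of order $\varepsilon^2$, which is optimal in general. The results are applied to Kuramoto oscillators with modulated couplings.

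## I. Introduction

In many control problems only some of the states are expected to converge. Synchronization is a typical case, since phase differences should vanish while the phases keep moving. Partial stability theory treats such problems, mostly through Lyapunov functions [1], [2]. These functions are hard to find when the dynamics have two time scales, and it is natural to turn to averaging, as in the full-state theory [3], [4].

Qin, Kawano, Anderson and Cao [5] took this step for a scalar periodic fast variable whose speed is bounded away from zero. They use the fast variable as a new time. Their Theorem 1 states that partial exponential stability of the averaged system carries over to the original one.

Several other results allow more general fast motions. Kato and Ishii [6] treat nonperiodic oscillations that have a single average, attained uniformly in the initial time. Artstein [7] allows many averages and works with the differential inclusion generated by all invariant measures. Related sufficient conditions are given in [8]–[10], and persistence of attracting tori under periodic averaging is proved in [11]. Limits of Lyapunov exponents have been studied for singularly perturbed switching systems [12] and for cooperative systems [13].

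Stability of an inclusion means stability under arbitrary switching among the averages, which is much stronger than stability of each average. To our knowledge, it was not known exactly when the weaker property suffices, or what replaces it when a scalar phase can stall. We answer both questions. As in [5], the slow variables are assumed to be at rest on the partial equilibrium set.

Theorem 1 concerns arbitrary fast flows on compact manifolds. It gives a condition on the fast flow that is necessary and sufficient for the averaging criterion to be valid for all slow dynamics. The condition holds, for example, when the ergodic measures form a closed set.

Theorem 2 concerns the scalar setting of [5], without the sign condition and under uniform regularity assumptions. It decides, for each individual system, whether stability holds at a rate independent of $\varepsilon$. Besides the averages, the criterion involves the Floquet exponents of certain limiting periodic systems. We also show that some uniform regularity is unavoidable: Theorem 1 of [5], as stated in the arXiv version, has a counterexample. Corollary 3 is a corrected form.

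Several tools come from earlier work. We use Schreiber's formula for uniform growth rates [14], the Boyd–Chua approximation of functionals by polynomials in the outputs of linear filters [15], and Carleman's lifting to monomials. We test for decay at sampled times, as in [4], [6]. Instability under switching between Hurwitz matrices [16] and the square-root law for passage through a bottleneck [17] are classical.

Section II sets up the problem. Section III states and proves the main results, Section IV applies them to an oscillator network, and Section V concludes.

*Notations:* For a square matrix $M$, $\alpha(M)$ is the largest real part of an eigenvalue and $\rho(M)$ is the spectral radius. We write $\mathcal B_\delta=\{x\in\mathbb R^n:\|x\|<\delta\}$ and $\sup\emptyset=-\infty$. The upper Dini derivative is $D^+$. Convergence of probability measures is weak convergence.

## II. Problem Formulation

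Consider the system
$$
\dot x=f_1(x,y,z),\qquad \dot y=f_2(x,y,z),\qquad \varepsilon\dot z=f_3(x,y,z),\tag{1}
$$
where $x\in\mathbb R^n$ and $\varepsilon>0$. Throughout, the $f_i$ are continuously differentiable and
$$
f_1(0,y,z)=0,\qquad f_2(0,y,z)=0 .
$$
Write $p=(y,z)$ and
$$
A(p)=\frac{\partial f_1}{\partial x}(0,p),\qquad \omega(p)=f_3(0,p).
$$
Each main theorem uses one of the following assumptions.

**Assumption 1.** The variables $y$ and $z$ lie on compact smooth manifolds without boundary, for example tori. Their product is denoted by $\mathcal M$.

**Assumption 2.** We have $y\in\mathbb R^m$ and $z\in\mathbb R$, and the $f_i$ are $T$-periodic in $z$. On some set $\mathcal B_{\delta_0}\times\mathbb R^{m+1}$, the derivatives $\partial f_i/\partial x$ are bounded and $\partial f_1/\partial x$ is uniformly continuous. The derivatives $\partial\omega/\partial y$, $\partial\omega/\partial z$ and $\partial^2\omega/\partial z^2$ exist and are bounded.

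The constant $L\ge1$ bounds $\|A\|$ and, under Assumption 2, all the listed derivatives.

**Definition 1** ([2, Chap. 4]). System (1) is *partially exponentially stable with rate* $\lambda>0$ if there are $k,\delta>0$ such that
$$
\|x(t)\|\le ke^{-\lambda t}\|x(0)\|,\qquad t\ge0,\tag{2}
$$
for all $x(0)\in\mathcal B_\delta$ and all $y(0),z(0)$.

In [5], $z$ is scalar and $f_3\ge\vartheta>0$. The first example will show that this condition cannot simply be deleted.

**Example 1.** Let $A_i=-\frac14I+J_i$, where
$$
J_1=\begin{bmatrix}0&2\\-1/2&0\end{bmatrix},\qquad J_2=\begin{bmatrix}0&1/2\\-2&0\end{bmatrix},
$$
and consider
$$
\dot x=\left(A_1\cos^2\tfrac z2+A_2\sin^2\tfrac z2\right)x,\qquad \dot y=0,\qquad \varepsilon\dot z=\sin^2y+\sin^2z .
$$
Every convex combination $M$ of $A_1$ and $A_2$ has $\alpha(M)=-1/4$. Hence every average over $z$ is stable. Nevertheless, we will see that the system is unstable for all small $\varepsilon$. △

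The second example explains the uniform continuity in Assumption 2.

**Example 2.** Let $g$ be smooth with $g(s)=\log s$ for $s\ge1$, and consider
$$
\dot x=\bigl(-1+2\cos(z-y_3g(y_1y_2))\bigr)x,\qquad \dot y=(x,0,0)^\top,\qquad \varepsilon\dot z=1 .
$$
The derivatives in $x$ are bounded, solutions exist for all time, and the averaged $x$-equation is $\dot w=-w$. Thus all hypotheses of [5, Theorem 1] hold. However, for any $\varepsilon,r>0$,
$$
x=y_1=re^t,\qquad y_2=1/r,\qquad y_3=1/\varepsilon,\qquad z=t/\varepsilon
$$
is a solution, so (2) fails for every $\varepsilon$. The faulty step is [5, Proposition 2], which infers a bound on $\partial h/\partial v$ from one on $\partial h/\partial w$. It fails for $h(w,v)=w\sin v^2$. △

## III. Partial Stability of Slow-Fast Dynamics

### A. Slow Dynamics and Their Averages

Let $\varphi^\tau$ be the flow of $dy/d\tau=0$, $dz/d\tau=\omega(y,z)$. Let $\Phi_\varepsilon(t,p)$ be the fundamental matrix of $\dot x=A(\varphi^{t/\varepsilon}p)x$, with $\Phi_\varepsilon(0,p)=I$. Its uniform growth rate
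$$
\Lambda_\varepsilon=\lim_{t\to\infty}\frac1t\log\sup_p\|\Phi_\varepsilon(t,p)\|
$$
exists by submultiplicativity.

*1) General fast variables.* Under Assumption 1, let $\mathcal E$ be the closure of the set of ergodic probability measures of $\varphi$. Put $\bar A(\nu)=\int A\,d\nu$. The averaged systems are $\dot w=\bar A(\nu)w$ with $\nu\in\mathcal E$ fixed, and their worst growth rate is
$$
\Lambda_{\rm av}=\max_{\nu\in\mathcal E}\alpha(\bar A(\nu)).\tag{3}
$$

Choose smooth functions $g_i:\mathcal M\to[-1,1]$ with dense span in $C(\mathcal M)$. Weak convergence is metrized by
$$
D(\nu,\nu')=\sum_{i\ge1}2^{-i}\left|\int g_i\,d\nu-\int g_i\,d\nu'\right|.
$$
Let $\nu_\tau(p)=\frac1\tau\int_0^\tau\delta_{\varphi^sp}\,ds$ be the occupation measure of an orbit segment, and define
$$
\Delta_\tau(p)=\min_{\nu\in\mathcal E}\bigl[D(\nu_\tau(p),\nu)+D(\nu_\tau(\varphi^\tau p),\nu)\bigr].
$$
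This number is small when two consecutive time windows see nearly the same element of $\mathcal E$.

*2) Scalar fast variables.* Under Assumption 2, let $\mathcal R$ be the set of $y$ for which $\omega(y,\cdot)$ has no zero. For $y\in\mathcal R$ the phase rotates, with period and invariant measure
$$
P(y)=\int_0^T\frac{dz}{|\omega(y,z)|},\qquad \mu_y(dz)=\frac{dz}{P(y)|\omega(y,z)|}.
$$
Let $\zeta_y$ solve $d\zeta/ds=P(y)\omega(y,\zeta)$ with $\zeta(0)=0$. We call
$$
B_y(s)=A(y,\zeta_y(s)),\qquad 0\le s\le1,
$$
the *profile* at $y$. Its mean is $\int_0^1B_y\,ds=\int A(y,\cdot)\,d\mu_y$. Define
$$
\Lambda_0=\lim_{\beta\downarrow0}\ \sup_{|\omega(p)|\le\beta}\alpha(A(p)),\qquad
\Lambda_{\rm av}=\max\left\{\Lambda_0,\ \sup_{y\in\mathcal R}\alpha\left(\int_0^1B_y\,ds\right)\right\}.
$$
For data periodic in $y$ this agrees with (3), because the ergodic measures are the $\mu_y$ and the point masses at zeros of $\omega$.

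The functions $A(y,\cdot)$ are bounded and equicontinuous, and the $\zeta_y$ are monotone and uniformly bounded on $[0,1]$. By the Arzelà–Ascoli and Helly theorems, the profiles form a relatively compact subset of $L^1[0,1]$. A *limit profile* is an $L^1$ limit of profiles $B_{y_j}$ with $P(y_j)\to\infty$.

For $\tau>0$, let $X_B(\tau)$ be the value at $s=1$ of the solution of $dX/ds=\tau B(s)X$, $X(0)=I$. Define
$$
F(B,\tau)=\frac1\tau\log\rho(X_B(\tau)),\qquad
\Lambda_{\rm sw}=\sup\{F(B,\tau):B\text{ a limit profile},\ \tau>0\}.
$$
For $\|B\|_\infty\le L$, Grönwall's inequality shows that $X_B(\tau)$ is continuous in $(B,\tau)\in L^1\times(0,\infty)$. It also gives, uniformly in $B$,
$$
X_B(\tau)=I+\tau\int_0^1B\,ds+O(\tau^2),\qquad\tau\to0.\tag{4}
$$

If the data are periodic in $y$ and each $\omega(y,\cdot)$ has finitely many zeros per period, then every limit profile is a step function. It runs through the values of $A$ at zeros of one $\omega(y,\cdot)$ in cyclic order. In that case $\Lambda_{\rm sw}$ is computed from finite products of matrix exponentials.

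### B. Partial Stability Conditions via Averaging

The first theorem determines the fast subsystems for which averaging is valid.

**Theorem 1.** *Let Assumption 1 hold and fix $\omega$. The following statements are equivalent.*

1. *The fast flow satisfies*
$$
\lim_{\tau\to\infty}\ \sup_{\mu\ \mathrm{ergodic}}\int\Delta_\tau\,d\mu=0.\tag{5}
$$
2. *For every $n$ and every system (1) with $f_3(0,\cdot)=\omega$, the inequality $\Lambda_{\rm av}<0$ implies partial exponential stability for all sufficiently small $\varepsilon$.*

*Under (5), each rate $\lambda\in(0,-\Lambda_{\rm av})$ is attained for all sufficiently small $\varepsilon$, with $k$ and $\delta$ allowed to depend on $\varepsilon$.* △

**Corollary 1.** *Under Assumption 1, condition (5) holds if the ergodic measures of $\varphi$ form a closed set. In particular, it holds if there are finitely many of them, or if each $\omega(y,\cdot)$ is uniquely ergodic.* △

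The corollaries are proved in the Appendix.

With two fast phases, positive speeds do not imply (5). Take $\omega=(2,2+\sin y)^\top$ and $\tau=\pi/\sin y$ with $y\downarrow0$. The means of $e^{\mathrm i(z_2-z_1)}$ over two consecutive windows always differ by $4/\pi$ in modulus. So $\Delta_\tau$ is bounded below on these fibers by a positive constant.

The second theorem decides each system with a scalar fast variable, whether or not averaging is valid for it.

**Theorem 2.** *Let Assumption 2 hold and put $\Lambda_*=\max\{\Lambda_{\rm av},\Lambda_{\rm sw}\}$.*

1. *We have $\limsup_{\varepsilon\to0}\Lambda_\varepsilon=\Lambda_*$.*
2. *System (1) is partially exponentially stable for all sufficiently small $\varepsilon$, with a rate independent of $\varepsilon$, if and only if $\Lambda_*<0$. No such rate exceeds $-\Lambda_*$.*
3. *For each $\lambda\in(0,-\Lambda_*)$ there are $k,c,\varepsilon_1>0$ such that (2) holds whenever $\varepsilon<\varepsilon_1$ and $\|x(0)\|<c\varepsilon^2$. If $\inf|\omega|>0$, a constant can replace $c\varepsilon^2$.*
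4. *There is a system satisfying Assumption 2, with $\Lambda_*<0$, for which $c\varepsilon^2$ cannot be replaced by any $\delta(\varepsilon)$ with $\delta(\varepsilon)/\varepsilon^2\to\infty$.* △

*Continuation of Example 1:* With $a=|\sin y|>0$, we have $P(y)=2\pi/(a\sqrt{1+a^2})$. As $a\to0$, the measure $\mu_y$ concentrates at $0$ and $\pi$. By symmetry, $B_y$ tends to the function $B$ that equals $A_2$ on $(1/4,3/4)$ and $A_1$ elsewhere. Thus $X_B(\tau)$ is similar to $e^{\tau A_2/2}e^{\tau A_1/2}$. Since $J_i^2=-I$ and $J_2J_1=\operatorname{diag}(-1/4,-4)$,
$$
F(B,\pi)=\frac{\log4}{\pi}-\frac14>0,\qquad F(B,2\pi)=-\frac14.\tag{6}
$$
Hence $\Lambda_{\rm av}<0<\Lambda_{\rm sw}$. For each small $\varepsilon$ there is a $y$ with $\varepsilon P(y)=\pi$, and at this $y$ the system has a positive Floquet exponent. △

The instability comes from two bottlenecks that share the period. For a scalar phase, such a spread of the limiting measure is the only obstruction to averaging.

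**Corollary 2.** *Let Assumption 2 hold. If $n=1$, or if every limit of $\mu_{y_j}$ on $\mathbb R/T\mathbb Z$ with $P(y_j)\to\infty$ is a point mass, then $\Lambda_*=\Lambda_{\rm av}$. If some such limit is not a point mass, there is a smooth $2\times2$ matrix function $A(z)$ with $\Lambda_{\rm av}<0<\Lambda_*$.* △

The criterion of [5] is recovered once the missing uniformity is supplied.

**Corollary 3.** *Let $y\in\mathbb R^m$ and $z\in\mathbb R$, let the $f_i$ be $T$-periodic in $z$, and let $f_3\ge\vartheta>0$. Put $h_i=f_i/f_3$, and let $h_{\rm av}$ be the mean of $h_1$ over $z$. Suppose that, on $\mathcal B_{\delta_0}\times\mathbb R^{m+1}$, the derivatives $\partial h_1/\partial x$ and $\partial h_2/\partial x$ are bounded and $\partial h_1/\partial x$ is uniformly continuous. If*
$$
dw/dz=\varepsilon h_{\rm av}(w,v),\qquad dv/dz=\varepsilon h_2(w,v,z)
$$
*is partially exponentially stable for some $\varepsilon>0$, then (2) holds for all small $\varepsilon$, with $k,\lambda,\delta$ independent of $\varepsilon$.* △

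### C. Preparatory Results

We use two standard facts. First, let $\mathcal A$ be a compact set of matrices with $\alpha<a$ on $\mathcal A$. Then there is $K$ such that $\|e^{tM}\|\le Ke^{at}$ for all $M\in\mathcal A$ and $t\ge0$.

Second, for a continuous subadditive function over a flow on a compact metric space, the uniform growth rate is the supremum of the growth rates of the ergodic measures [14]. Under Assumption 1 this reads
$$
\Lambda_\varepsilon=\sup_{\mu\ \rm ergodic}\ \inf_{t>0}\frac1t\int\log\|\Phi_\varepsilon(t,p)\|\,d\mu(p).\tag{7}
$$

**Proposition 1.** *Partial exponential stability with rate $\lambda$ implies $\Lambda_\varepsilon\le-\lambda$. Under Assumption 1, $\Lambda_\varepsilon<-\lambda<0$ implies partial exponential stability with rate $\lambda$.*

*Proof.* Since $f_1(0,p)\equiv0$, the derivative of $x(t)$ with respect to $x(0)$ at $x(0)=0$ is $\Phi_\varepsilon(t,p(0))$. Differentiating (2) gives the first claim.

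For the second, choose $S$ with $\max_p\|\Phi_\varepsilon(S,p)\|<e^{-\lambda S}$. The flow is $C^1$ and $\mathcal M$ is compact. Hence, for all small $x(0)$ and all $p(0)$, we have $\|x(S)\|\le e^{-\lambda S}\|x(0)\|$ and $\|x(t)\|\le C\|x(0)\|$ on $[0,S]$. Iteration gives (2). ∎

The next result turns an arbitrary continuous functional of the input history into a growth rate. It is the main step in the necessity part of Theorem 1.

Let $\mathcal U$ be the set of measurable maps $[0,\infty)\to[-1,1]^N$, with the weak-$*$ topology of $L^\infty$. This space is compact. For $u:\mathbb R\to[-1,1]^N$, the history $u^t\in\mathcal U$ is $u^t(s)=u(t-s)$.

**Proposition 2.** *Let $\Psi:\mathcal U\to\mathbb R$ be continuous and let $c>0$. There are $n$, an affine map $\mathbf A:\mathbb R^N\to\mathbb R^{n\times n}$, and $\kappa,C_0>0$ with the following properties.*

1. *If $\bar u\in\mathcal U$ is constant and $\Psi(\bar u)\le0$, then $\alpha(\mathbf A(\bar u))\le-\kappa c/2$.*
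2. *For every continuous $u:\mathbb R\to[-1,1]^N$, the fundamental matrix of $\dot x=\mathbf A(u(t))x$ satisfies*
$$
\log\|\Phi(t)\|\ge\kappa\int_0^t\left(\Psi(u^s)-\tfrac52c\right)ds-C_0,\qquad t\ge0 .
$$

*Proof.* For $1\le i\le N$ and integers $l\ge1$, put
$$
r_{il}(u)=\int_0^\infty le^{-ls}u_i(s)\,ds .
$$
These functions are continuous on $\mathcal U$ and bounded by one. They separate points, as one sees by substituting $\xi=e^{-s}$ and using the density of polynomials. By the Stone–Weierstrass theorem, there is a polynomial $Q$ in finitely many of them such that
$$
\Psi-2c\le Q\le\Psi-c\quad\text{on }\mathcal U.\tag{8}
$$

Evaluated at $u^t$, the $r_{il}$ satisfy $\dot r_{il}=-lr_{il}+lu_i(t)$. Let $v(t)$ list all monomials of degrees $1,\dots,\max\{1,\deg Q\}$ in the chosen variables, with each monomial of degree $j$ multiplied by $\sigma^j$. By the product rule,
$$
\dot v=G(u(t))v+b(u(t)),
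$$
where $G$ and $b$ are affine. The diagonal entries of $G$ are at most $-1$, and the other entries are $O(\sigma)$. Fix $\sigma>0$ so small that $w^\top G(u)w\le-\frac12\|w\|^2$ for all $w$ and all $u\in[-1,1]^N$.

Write $Q=q_0+q^\top v$. Define $\mathbf A$, on states $x=(x_0,x')$, by
$$
\dot x_0=\kappa(q_0x_0+q^\top x'),\qquad \dot x'=G(u)x'+b(u)x_0 .
$$
In terms of $w=x'-vx_0$, these equations become
$$
\dot x_0=\kappa(Qx_0+q^\top w),\qquad \dot w=G(u)w-v\dot x_0 .
$$
Hence there is $C\ge1$, independent of $\kappa$ and $u$, such that $|Q|\le C$ and
$$
|\dot x_0-\kappa Qx_0|\le C\kappa\|w\|,\qquad
D^+\|w\|\le-\tfrac12\|w\|+C\kappa(|x_0|+\|w\|).\tag{9}
$$
Choose $\kappa>0$ with $8C\kappa<1$, $16C^2\kappa\le c$ and $4\kappa c\le1$.

In the situation of 1), $v$ is constant and $Q\le-c$. By (9), the norm $V=|x_0|+4C\kappa\|w\|$ satisfies
$$
D^+V\le-\kappa(c-4C^2\kappa)|x_0|-C\kappa(1-4C\kappa)\|w\|\le-\tfrac12\kappa cV .
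$$
This proves 1).

For 2), start from $x_0=1$ and $w=0$. While $x_0>0$, the ratio $\psi=\|w\|/x_0$ satisfies
$$
D^+\psi\le-\tfrac12\psi+C\kappa(1+\psi)^2 .
$$
The right side is at most $-\psi/2+4C\kappa$ when $\psi\le1$. Therefore $\psi\le8C\kappa$ and $x_0>0$ for all $t\ge0$. By (8) and (9),
$$
\dot x_0/x_0\ge\kappa Q-8C^2\kappa^2\ge\kappa\left(\Psi(u^t)-\tfrac52c\right).
$$
The initial state $(1,v(0))$ is bounded independently of $u$, so 2) follows. ∎

### D. Analysis of Perturbed Systems

Assumption 2 is in force in this subsection. We freeze $y$ and study
$$
\dot x=(A(y,z)+E(t))x,\qquad \varepsilon\dot z=\omega(y,z)+e(t),\tag{10}
$$
with continuous perturbations $E$ and $e$. We begin with phases that make little more than one revolution and do not turn back appreciably.

**Proposition 3.** *Let $0<\lambda<-\Lambda_0$. There are $K_1\ge1$ and $\gamma,\sigma_1\in(0,1]$ with the following property. Suppose that $\varepsilon,\|E\|,|e|\le\sigma_1$. Suppose also that, on $[t_0,t_1]$, the phase $z$ stays in an interval of length $T+1$ and crosses no interval of length $\gamma$ in both directions. Then*
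$$
\|x(t_1)\|\le K_1e^{-\lambda(t_1-t_0)}\|x(t_0)\| .
$$

*Proof.* Fix $\lambda'\in(\lambda,-\Lambda_0)$. There are $\beta>0$ and $K\ge e^{L+1+\lambda}$ such that $\|e^{tA(p)}\|\le Ke^{-\lambda't}$ whenever $|\omega(p)|\le\beta$. Put
$$
\sigma_1=\min\{1,\ \beta/2,\ (\lambda'-\lambda)/(2K)\}.
$$
Choose $\gamma\le1$ so that $\|A(y,z)-A(y,z')\|\le\sigma_1$ for $|z-z'|\le2\gamma$.

Cut $[t_0,t_1]$ each time $z$ has moved a distance $\gamma$ from its value at the previous cut. All complete steps have the same direction, since a reversal would cross one interval both ways. So there are at most $1+(T+1)/\gamma$ pieces.

We claim that a piece of duration $h$ multiplies $\|x\|$ by at most $Ke^{-\lambda h}$. For $h\le1$, this follows from the choice of $K$. For $h>1$, the mean value theorem gives a time in the piece at which $|\dot z|\le1$. The corresponding point $p$ satisfies $|\omega(p)|\le2\sigma_1\le\beta$. Throughout the piece, the coefficient matrix in (10) is within $2\sigma_1\le(\lambda'-\lambda)/K$ of $A(p)$, so Grönwall's inequality proves the claim. Take $K_1=K^{1+(T+1)/\gamma}$. ∎

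Next we treat rotating phases without perturbations.

**Proposition 4.** *Let $0<\lambda<-\Lambda_*$. There is $K_2$ such that $\|\Phi_\varepsilon(t,(y,z))\|\le K_2e^{-\lambda t}$ for all sufficiently small $\varepsilon$, uniformly in $y\in\mathcal R$, $z\in\mathbb R$ and $t\ge0$.*

*Proof.* Otherwise there are $\varepsilon_j\to0$, $y_j\in\mathcal R$, $z_j$ and $t_j$ with
$$
e^{\lambda t_j}\|\Phi_{\varepsilon_j}(t_j,(y_j,z_j))\|\to\infty.\tag{11}
$$
One revolution takes the time $\tau_j=\varepsilon_jP(y_j)$. Pass to a subsequence with $\tau_j\to\tau\in[0,\infty]$ and $B_{y_j}\to B$ in $L^1$.

Suppose that $\tau=\infty$. Apply Proposition 3, with some $\lambda'\in(\lambda,-\Lambda_0)$, on consecutive intervals of length at most $\tau_j$. For large $j$ this bounds the fundamental matrix by $K_1^{1+t/\tau_j}e^{-\lambda't}\le K_1e^{-\lambda t}$, contrary to (11).

Suppose that $\tau<\infty$. Any time interval consists of whole revolutions starting from $z=0\bmod T$ and at most two remainders of length at most $\tau_j$. To contradict (11), it therefore suffices to find one norm in which
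$$
Y_j=e^{\lambda\tau_j}X_{B_{y_j}}(\tau_j)
$$
is a contraction for all large $j$.

If $\tau>0$, then $P(y_j)\to\infty$, so $B$ is a limit profile. The $Y_j$ converge to a matrix of spectral radius at most $e^{(\lambda+\Lambda_{\rm sw})\tau}<1$. A norm in which that matrix is a strict contraction will do.

If $\tau=0$, then (4) gives $Y_j=I+\tau_j(M+o(1))$, where $M=\lambda I+\int_0^1B\,ds$. Here $\alpha(M)\le\lambda+\Lambda_{\rm av}<0$. Take $H>0$ with $M^\top H+HM=-I$. Then $Y_j^\top HY_j=H-\tau_j(I+o(1))$, so the norm defined by $H$ will do. ∎

The two estimates combine into a perturbation result. Put $\omega_{\min}(y)=\min_z|\omega(y,z)|$.

**Proposition 5.** *Let $0<\lambda<-\Lambda_*$. There are $S\ge1$ and $\sigma,\varepsilon_2>0$ with the following property. Let $\varepsilon<\varepsilon_2$ and $\ell=\varepsilon/((L+3)S)$. If*
$$
\|E\|\le\sigma,\qquad |e|\le\sigma\max\{\ell^2,\omega_{\min}(y)\}\quad\text{on }[0,S],
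$$
*then every solution of (10) satisfies $\|x(S)\|\le e^{-\lambda S}\|x(0)\|$.*

*Proof.* Fix $\lambda<\lambda_1<\lambda_2<-\Lambda_*$. Apply Proposition 3 with $\lambda_1$ and Proposition 4 with $\lambda_2$. Choose $S\ge1$ with $\max\{K_1,K_2\}e^{-\lambda_1S}\le e^{-\lambda S}$. Then choose $\sigma\le\min\{\sigma_1,1/2\}$ with
$$
(\lambda_2-2K_2(L+1)\sigma)(1-\sigma)\ge\lambda_1 .
$$
Take $\varepsilon_2\le\min\{\sigma_1,\gamma\}$ small enough for Proposition 4.

*Case 1: $\omega_{\min}(y)\ge\ell^2$.* Then $y\in\mathcal R$ and $\varepsilon\dot z=(1+\xi(t))\omega(y,z)$ with $|\xi|\le\sigma$. In the time $t'=\int_0^t(1+\xi)\,ds$, the phase follows the unperturbed equation. The perturbation of $A$ becomes $(E-\xi A)/(1+\xi)$, whose norm is at most $2(L+1)\sigma$. Since $t'(S)\ge(1-\sigma)S$, Proposition 4 and Grönwall's inequality give $\|x(S)\|\le K_2e^{-\lambda_1S}\|x(0)\|$.

*Case 2: $\omega_{\min}(y)<\ell^2$.* Now $|e|\le\ell^2\le\sigma_1$. Choose $z_0$ with $|\omega(y,z_0)|<\ell^2$. On one of the intervals $[z_0-\ell,z_0]$ and $[z_0,z_0+\ell]$, the linear Taylor term of $\omega$ at $z_0$ is nonpositive. On that interval $\varepsilon\dot z\le(L+2)\ell^2$, so crossing it upward takes at least
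$$
\frac{\varepsilon}{(L+2)\ell}>S .
$$
In the same way, one of the two intervals cannot be crossed downward within time $S$. This also applies to their translates by multiples of $T$. Hence the range of $z$ on $[0,S]$ has length at most $T+\ell\le T+1$.

Suppose that an interval of length $\gamma$ is crossed in both directions. Each of its interior points is then visited with $\dot z\ge0$ and also with $\dot z\le0$. So $|\omega|\le\ell^2$ on this interval, and one crossing takes at least $\varepsilon\gamma/(2\ell^2)>S$. This is impossible. Proposition 3 now gives $\|x(S)\|\le K_1e^{-\lambda_1S}\|x(0)\|$.

In both cases the choice of $S$ finishes the proof. ∎

### E. Proof of Theorem 1

*Sufficiency of (5).* Fix $a>\Lambda_{\rm av}$. By compactness of $\mathcal E$, there is $S>0$ with $\|e^{S\bar A(\nu)}\|\le\frac12e^{aS}$ for all $\nu\in\mathcal E$.

Divide $[0,S]$ into $J$ intervals of length $h=S/J$. Put $\tau=h/\varepsilon$ and $\nu^i=\nu_\tau(\varphi^{i\tau}p)$ for $0\le i<J$. As in (4),
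$$
\Phi_\varepsilon(h,\varphi^{i\tau}p)=I+h\bar A(\nu^i)+O(h^2)
$$
uniformly in $\varepsilon$ and $p$. Telescoping the product gives, for any $\nu\in\mathcal E$,
$$
\|\Phi_\varepsilon(S,p)-e^{S\bar A(\nu)}\|\le C\left(h+\max_{i<J}\|\bar A(\nu^i)-\bar A(\nu)\|\right),
$$
where $C$ depends only on $L$ and $S$. Fix $J$, and then $\gamma>0$, so that the right side is at most $\frac12e^{aS}$ whenever $D(\nu^i,\nu)\le\gamma$ for all $i<J$.

Suppose that
$$
\sum_{i<J}\Delta_\tau(\varphi^{i\tau}p)\le\gamma,\tag{12}
$$
and let $\nu$ attain the minimum defining $\Delta_\tau(p)$. Both $\nu^0$ and $\nu^1$ are within $\Delta_\tau(p)$ of $\nu$, and $D(\nu^i,\nu^{i+1})\le\Delta_\tau(\varphi^{i\tau}p)$. So all the $\nu^i$ are within $\gamma$ of $\nu$, and $\|\Phi_\varepsilon(S,p)\|\le e^{aS}$.

For any ergodic $\mu$, invariance and Markov's inequality show that (12) fails with probability at most $(J/\gamma)\int\Delta_\tau\,d\mu$. Where it fails, we still have $\|\Phi_\varepsilon(S,p)\|\le e^{LS}$. Thus (7) yields
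$$
\Lambda_\varepsilon\le a+(L+|a|)\frac J\gamma\ \sup_{\mu\ \rm ergodic}\int\Delta_{h/\varepsilon}\,d\mu .
$$
By (5), $\limsup_{\varepsilon\to0}\Lambda_\varepsilon\le\Lambda_{\rm av}$. Proposition 1 gives statement 2) and the claim about rates.

*Necessity of (5).* If (5) fails, there are $c>0$, $\tau_j\to\infty$ and ergodic measures $\mu_j$ with $\int\Delta_{\tau_j}\,d\mu_j\ge4c$. Choose $N$ with $4\cdot2^{-N}\le c$, and put $g=(g_1,\dots,g_N)$. Define on $\mathcal U$
$$
\Psi(u)=\min_{\nu\in\mathcal E}\sum_{i=1}^N2^{-i}\left(\left|\int_0^1u_i\,ds-\int g_i\,d\nu\right|+\left|\int_1^2u_i\,ds-\int g_i\,d\nu\right|\right).
$$
This function is continuous, and it vanishes at each constant $\int g\,d\nu$ with $\nu\in\mathcal E$. Take $\mathbf A$ from Proposition 2 and set
$$
f_1=\mathbf A(g(p))x,\qquad f_2=0,\qquad f_3=\omega .
$$
Since $\mathbf A$ is affine, $\bar A(\nu)=\mathbf A(\int g\,d\nu)$. Hence $\Lambda_{\rm av}\le-\kappa c/2<0$.

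Now let $\varepsilon_j=1/\tau_j$ and $u(t)=g(\varphi^{t\tau_j}p)$. By the choice of $N$,
$$
\Psi(u^t)\ge\Delta_{\tau_j}(\varphi^{(t-2)\tau_j}p)-c .
$$
By invariance, the $\mu_j$-mean of the right side is at least $3c$. Integrating part 2) of Proposition 2 over $p$ gives
$$
\int\log\|\Phi_{\varepsilon_j}(t,p)\|\,d\mu_j\ge\tfrac12\kappa ct-C_0 .
$$
Thus $\Lambda_{\varepsilon_j}\ge\kappa c/2>0$ for every $j$. By Proposition 1, statement 2) fails. ∎

### F. Proof of Theorem 2

*Statement 3).* Take $S$ and $\sigma$ from Proposition 5. If $e^{LS}\|x(0)\|<\delta_0$, then on $[0,S]$ both $\|x(t)\|$ and $\|y(t)-y(0)\|$ are at most $e^{LS}\|x(0)\|$. The solution satisfies (10) with $y=y(0)$ and
$$
E(t)=\int_0^1\frac{\partial f_1}{\partial x}(sx(t),y(t),z(t))\,ds-A(y(0),z(t)),
$$
$$
e(t)=f_3(x(t),y(t),z(t))-\omega(y(0),z(t)).
$$
By uniform continuity, $\|E\|\le\sigma$ when $\|x(0)\|$ is below a fixed constant. Also, $|e|\le2Le^{LS}\|x(0)\|$.

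Proposition 5 therefore applies when $\|x(0)\|<c\varepsilon^2$, for a suitable $c$. If $\inf|\omega|>0$, it applies on a ball independent of $\varepsilon$. In both cases $\|x(S)\|\le e^{-\lambda S}\|x(0)\|$, so the argument can be repeated from time $S$. This gives (2) with $k=e^{(L+\lambda)S}$.

*Statement 1).* Let $a>\Lambda_*$. Apply statement 3), with $\lambda=1$, to
$$
f_1=(A-(a+1)I)x,\qquad f_2=0,\qquad f_3=\omega .
$$
All exponents are shifted by $-(a+1)$, so $\Lambda_\varepsilon\le a$ for small $\varepsilon$.

For the lower bound, Floquet theory gives
$$
\Lambda_\varepsilon\ge F(B_y,\varepsilon P(y)),\qquad y\in\mathcal R.\tag{13}
$$
For fixed $y$, the right side tends to $\alpha(\int_0^1B_y\,ds)$ as $\varepsilon\to0$, by (4).

Next let $B=\lim B_{y_j}$ be a limit profile and let $\tau>0$. Put $\varepsilon_j=\tau/P(y_j)$. Then $\varepsilon_j\to0$, and (13) gives $\liminf_j\Lambda_{\varepsilon_j}\ge F(B,\tau)$.

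Finally, if $\Lambda_0>-\infty$, choose $p_j$ with $\omega(p_j)\to0$ and $A(p_j)\to M$, where $\alpha(M)=\Lambda_0$. For fixed $\varepsilon$ and $t$, the phase starting from $p_j$ moves by at most $|\omega(p_j)|e^{Lt/\varepsilon}$ up to time $t$. Hence $\Phi_\varepsilon(t,p_j)\to e^{tM}$, and $\Lambda_\varepsilon\ge\Lambda_0$. These three bounds give $\limsup_{\varepsilon\to0}\Lambda_\varepsilon\ge\Lambda_*$.

*Statements 2) and 4).* Sufficiency in 2) follows from 3). If a rate $\lambda$ is attained for all small $\varepsilon$, then Proposition 1 and statement 1) give $\Lambda_*\le-\lambda$. The system required in 4) is constructed in Appendix D. ∎

## IV. Synchronization in a Network of Kuramoto Oscillators

Consider $N$ identical oscillators whose couplings are modulated by a fast central phase $z$:
$$
\dot\theta_i=\omega_0+\sum_{j=1}^N(a_{ij}+b_{ij}\sin z)\sin(\theta_j-\theta_i),
$$
$$
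\varepsilon\dot z=u(y)-\sin z,\qquad \dot y=f_2(x,y,z).
$$
Here $x_i=\theta_i-\theta_N$ for $i<N$, and the weights may be signed and nonsymmetric. The central oscillator is paced, with detuning $u(y)$. The variable $y$ adapts to the synchronization error, so $f_2(0,y,z)=0$. We take $u$ and $f_2$ smooth and $2\pi$-periodic in $z$ and in each component of $y$.

The central phase locks when $|u|\le1$ and rotates when $|u|>1$. The sign condition of [5] excludes any system in which the detuning can reach the locking range. Let $L_a$ and $L_b$ be the Laplacians of the two sets of weights, and define
$$
s(u)=\begin{cases}u,&|u|\le1,\\ u-\operatorname{sgn}(u)\sqrt{u^2-1},&|u|>1.\end{cases}
$$

**Theorem 3.** *The synchronized state $x=0$ is partially exponentially stable for all small $\varepsilon$, with a rate independent of $\varepsilon$, if and only if the following holds for every $y$: the matrix $L_a+s(u(y))L_b$ has a simple zero eigenvalue, and all its other eigenvalues have positive real parts.*

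*Proof.* Assumption 2 holds, and $A$ is the map induced by $-(L_a+L_b\sin z)$ on $\mathbb R^N/\operatorname{span}\{\mathbf 1\}$.

At a zero of $\omega$ we have $\sin z=u$. For $|u|>1$ we have $P=2\pi/\sqrt{u^2-1}$ and
$$
\int(u-\sin z)\,d\mu_y=\frac{2\pi\operatorname{sgn}(u)}{P}.
$$
So the mean of $\sin z$ is $s(u)$ in both regimes. By continuity and periodicity, the stated spectral condition is equivalent to $\Lambda_{\rm av}<0$.

If $P(y_j)\to\infty$, then along a subsequence $u(y_j)\to1$ or $u(y_j)\to-1$. The measures $\mu_{y_j}$ then concentrate at the single zero of $\pm1-\sin z$. Corollary 2 gives $\Lambda_*=\Lambda_{\rm av}$, and Theorem 2 applies. ∎

## V. Concluding Remarks

On compact manifolds, condition (5) is exactly what the fast flow must satisfy for stable ergodic averages to guarantee partial exponential stability. For a scalar phase with uniformly regular data, the number $\Lambda_*$ decides stability at a rate independent of $\varepsilon$, even when the phase stalls.

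Both results keep the hypothesis $f_2(0,y,z)=0$ of [5]. The exact formula for an individual system is proved only for a scalar fast variable. When $\Lambda_*=0$, stability at a rate that vanishes with $\varepsilon$ is not decided here.

## VI. Appendix

### A. Proof of Corollary 1

For ergodic $\mu$, put $a_\tau(\mu)=\int D(\nu_\tau(p),\mu)\,d\mu(p)$. This function is continuous in $\mu$ and at most $2$. It tends to zero as $\tau\to\infty$, by Birkhoff's theorem. Invariance and the triangle inequality show that $\tau a_\tau(\mu)$ is subadditive in $\tau$.

Fix $\gamma>0$. The ergodic measures form a compact set, so they are covered by finitely many open sets $\{a_{\tau_i}<\gamma\}$. Subadditivity gives $a_\tau\le\gamma+2\max_i\tau_i/\tau$ on all of them. Since $\int\Delta_\tau\,d\mu\le2a_\tau(\mu)$, condition (5) follows.

A finite set is closed. For the last claim, note that each ergodic measure lies on one fiber $y=\text{const}$. A limit of such measures is an invariant measure on one fiber, and it is ergodic if that fiber is uniquely ergodic. ∎

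### B. Proof of Corollary 2

Let $B=\lim B_{y_j}$ be a limit profile. Then $\alpha(\int_0^1B\,ds)\le\Lambda_{\rm av}$. If $n=1$, then $F(B,\tau)=\int_0^1B\,ds$. If a subsequence of $\mu_{y_j}$ tends to a point mass, equicontinuity of $A(y,\cdot)$ makes $B$ constant, and $F(B,\tau)=\alpha(B)$. In both cases $\Lambda_{\rm sw}\le\Lambda_{\rm av}$.

Now let $P(y_j)\to\infty$ and $\mu_{y_j}\to\nu$, where $\nu$ is not a point mass. Choose an arc $\mathcal I$, whose endpoints are not atoms, with $\eta=\nu(\mathcal I)\in(0,1)$. With the matrices of Example 1, let $\tilde A=A_1/\eta$ on $\mathcal I$ and $\tilde A=A_2/(1-\eta)$ elsewhere.

We have $\mu_{y_j}(\mathcal I)\to\eta$. Hence, for the profiles of $\tilde A$, the spectral radii of $X(\pi/2)$ tend to
$$
\rho(e^{\pi A_2/2}e^{\pi A_1/2})=4e^{-\pi/4}>1 .
$$
Smooth $\tilde A$ in small neighborhoods of the two endpoints, keeping its values on the segment between $A_1/\eta$ and $A_2/(1-\eta)$. For large $j$, this changes the profiles by an arbitrarily small amount in $L^1$. So $\Lambda_{\rm sw}>0$ for the smoothed function. Every matrix on the segment has $\alpha\le-1/4$, and thus $\Lambda_{\rm av}<0$. ∎

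### C. Proof of Corollary 3

In the time $t'=\varepsilon(z(t)-z(0))$, system (1) has right-hand sides $(h_1,h_2,1)$. These satisfy Assumption 2 with $\omega\equiv1$. Hence $\Lambda_0=\Lambda_{\rm sw}=-\infty$ and
$$
\Lambda_*=\sup_v\alpha\left(\frac{\partial h_{\rm av}}{\partial w}(0,v)\right).
$$
Differentiating the decay estimate of the averaged system at $w(0)=0$ shows that this supremum is negative. Statement 3) of Theorem 2 gives (2) in the time $t'$, with constants independent of $\varepsilon$. Since $t'\ge\vartheta t$, the claim follows. ∎

### D. Proof of Statement 4) of Theorem 2

Take $A(z)$ from Example 1. Let $B_j$ and $P_j\le2\pi j$ be the profile and period for the phase speed $j^{-2}+\sin^2z$. Note that $P_j\to\infty$. By (6) and continuity, for each large $j$ there is $\tau_j\in(\pi,2\pi)$ with $F(B_j,\tau_j)=0$. Put $\varepsilon_j=\tau_j/P_j$. Then $\varepsilon_j\to0$ and $\varepsilon_j\ge1/(2j)$.

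The real $2\times2$ matrix $X_{B_j}(\tau_j)$ has spectral radius $1$ and determinant $e^{-\tau_j/2}<1$. So it has an eigenvalue $1$ or $-1$. Therefore the system
$$
\dot x=A(z)x,\qquad \varepsilon_j\dot z=j^{-2}+\sin^2z
$$
has a solution $x=\xi_j(z)$, where $\xi_j$ is smooth and $4\pi$-periodic and $\|\xi_j(0)\|=1$. It repeats after the time $2\tau_j\le4\pi$. Hence $C^{-1}\le\|\xi_j\|\le C$, with $C$ independent of $j$.

Let $\chi$ be smooth and supported in $(-1/2,1/2)$, with $\chi(0)=1$. Take $T=4\pi$ and
$$
f_1=A(z)x,\qquad f_2=0,\qquad f_3=\sin^2z+\sum_{j\ \rm large}\chi(y-j)\frac{\xi_j(z)^\top x}{\|\xi_j(z)\|^2}.
$$
Assumption 2 holds with $\omega=\sin^2z$. The set $\mathcal R$ is empty, so $\Lambda_*=-1/4$.

For $\varepsilon=\varepsilon_j$, the curve $y=j$, $x=j^{-2}\xi_j(z)$ is an orbit, because $f_3=j^{-2}+\sin^2z$ on it. Along this orbit $\|x\|\le4C\varepsilon_j^2$, and $x$ does not tend to zero. So (2) fails on every ball of radius larger than $4C\varepsilon_j^2$. ∎

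## References

[1] V. I. Vorotnikov, *Partial Stability and Control*. Birkhäuser, 1998.

[2] W. M. Haddad and V. Chellaboina, *Nonlinear Dynamical Systems and Control: A Lyapunov-Based Approach*. Princeton University Press, 2008.

[3] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.

[4] D. Aeyels and J. Peuteman, "On exponential stability of nonlinear time-varying differential equations," *Automatica*, vol. 35, pp. 1091–1100, 1999.

[5] Y. Qin, Y. Kawano, B. D. O. Anderson, and M. Cao, "Partial exponential stability analysis of slow-fast systems via periodic averaging," arXiv:1910.07465, 2019. Journal version: *IEEE Trans. Autom. Control*, vol. 67, pp. 5479–5486, 2022. Statements and numbering refer to the arXiv version.

[6] R. Kato and H. Ishii, "Cluster synchronization of Kuramoto oscillators and the method of averaging," arXiv:2204.02627, 2022.

[7] Z. Artstein, "Stability in the presence of singular perturbations," *Nonlinear Analysis*, vol. 34, pp. 817–827, 1998.

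[8] A. R. Teel, L. Moreau, and D. Nešić, "A unified framework for input-to-state stability in systems with two time scales," *IEEE Trans. Autom. Control*, vol. 48, pp. 1526–1544, 2003.

[9] G. Grammel, "Exponential stability of nonlinear singularly perturbed differential equations," *SIAM J. Control Optim.*, vol. 44, 2005.

[10] M. Deghat, S. Ahmadizadeh, D. Nešić, and C. Manzie, "Practical exponential stability and closeness of solutions for singularly perturbed systems via averaging," *Automatica*, 2021.

[11] D. D. Novaes and P. C. C. R. Pereira, "Weakly normally hyperbolic invariant tori: Persistence and an averaging principle," arXiv:2608.00812, 2026.

[12] Y. Chitour, I. Haidar, P. Mason, and M. Sigalotti, "Upper and lower bounds for the maximal Lyapunov exponent of singularly perturbed linear switching systems," arXiv:2205.07699, 2022.

[13] M. Benaïm, C. Lobry, T. Sari, and É. Strickler, "A note on the top Lyapunov exponent of linear cooperative systems," arXiv:2302.05874, 2023.

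[14] S. J. Schreiber, "On growth rates of subadditive functions for semiflows," *J. Differential Equations*, vol. 148, pp. 334–350, 1998.

[15] S. Boyd and L. O. Chua, "Fading memory and the problem of approximating nonlinear operators with Volterra series," *IEEE Trans. Circuits Syst.*, vol. 32, pp. 1150–1161, 1985.

[16] D. Liberzon, *Switching in Systems and Control*. Birkhäuser, 2003.

[17] S. H. Strogatz, *Nonlinear Dynamics and Chaos*. Addison-Wesley, 1994.
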